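# Minimizing Movement Under Every Presburger Grouping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *grouping problem*, pebbles of several types start at points of a metric space. They must be partitioned into groups, and each group must meet at one point. A rule says how many pebbles of each type a group may contain. The rule "one facility and any number of clients" gives mobile facility location, for which Friggstad and Salavatipour found the first constant factor approximation of the total movement. We show that a constant factor is possible for *every* fixed rule that is a Boolean combination of linear inequalities and congruences, that is, every rule definable in Presburger arithmetic. The algorithm is randomized, obeys the rule exactly, and runs in time polynomial in the number $n$ of pebbles and the size of the metric. Its ratio depends only on the rule, but is very large. The best previous ratio for this class was $O(\log n)$. Maximum movement behaves differently: for one fixed rule with groups of at most four pebbles, it is NP-hard to approximate within $n^{1-\epsilon}$.

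## 1 Introduction

Suppose a relief agency has doctors, nurses, drivers and patients scattered over a region. A doctor and two nurses can run a clinic for any number of patients. A nurse and a driver can run a shelter for any number of people, provided that at most a third of them are injured. A patient with a driver of their own needs neither. The agency wants to assemble everyone into valid groups with as little travel as possible. The same staff could form different kinds of facilities, and the algorithm even decides who needs a facility.

We model such problems as follows. Fix a number $c$ of types and a *rule* $\Phi\subseteq\mathbb N^c$. The input is a finite metric $(V,d)$ and a list of $n$ pebbles, each with a type and a start location. The *profile* of a set of pebbles is the vector that counts its members of each type. We must partition the pebbles into groups with profiles in $\Phi$ and choose a destination for each group. Groups may share a destination. Minimizing the total distance traveled is the problem TM($\Phi$), and minimizing the maximum distance is MM($\Phi$). We call $\Phi$ a *Presburger rule* if it is defined by a Boolean combination of linear inequalities and congruences with integer coefficients.

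These are movement problems in the sense of Demaine et al. [8]. For $\Phi=\{(1,y):y\ge0\}$, the problem TM($\Phi$) is mobile facility location. Friggstad and Salavatipour [12] gave an 8-approximation for it, and showed that it is APX-hard and generalizes $k$-median. They closed by observing that few movement problems had been studied. We show that the existence of a constant factor approximation depends on nothing special about their rule.

**Related Works:** Ahmadian, Friggstad and Swamy [1] improved the ratio for mobile facility location to $3+\epsilon$. Constant factors are also known for several other constraints on the composition of clusters, each by its own argument. Examples are lower bounds [19], parity [16], a fixed balance between two colors [6], and equal representation of many colors [5]. With fixed parameters, each of these constraints allows a large valid group to be split into valid groups of bounded size. Mobile facility location does not, and neither does our opening example.

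The closest general result is due to Dai, Makarychev and Vakilian [7]. They solve the problem exactly on trees, for an arbitrary set of profiles and a fixed number of types. Together with tree embeddings [11], this gives an $O(\log n)$-approximation for TM($\Phi$), and they obtain $O(\log k)$ for the $k$-median version. Demaine, Hajiaghayi and Marx [9] classify a broad family of movement problems by parameterized complexity. Constrained forest problems [14, 20] also ask for valid components, but there an edge is paid for once, however many pebbles cross it.

**Our results:** Our main result is the following.

**Theorem 1.1** *For every fixed Presburger rule $\Phi$ there is a constant $\alpha_\Phi$ and a randomized polynomial time algorithm that, given a feasible instance of TM($\Phi$) with the pebbles listed individually, returns a feasible solution of expected cost at most $\alpha_\Phi\cdot OPT$.*

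**Corollary 1.2** *Let $\Phi$ be a fixed Presburger rule that is closed under addition. Then $k$-median, with the constraint that every cluster has its profile in $\Phi$, has a randomized constant factor approximation.*

For mobile facility location, maximum movement is the easy objective: it has a simple 2-approximation [8], which is optimal [12]. For general rules the situation is reversed.

**Theorem 1.3** *There is a finite rule $\Phi$, with seven types and groups of size at most four, such that MM($\Phi$) is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$.*

**Remark:** We make no attempt to optimize $\alpha_\Phi$, and we do not improve the ratio for mobile facility location itself. It matters that the rule is fixed. When a coefficient is part of the input, clustering with two types is already as hard as uniform capacitated $k$-median [4].

Section 2 solves a relaxed problem. Section 3 uses it to prove Theorem 1.1 and Corollary 1.2. Section 4 proves Theorem 1.3.

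## 2 An Algorithm for a Relaxed Problem

We write $A\lesssim B$ for $A=O(B)$. All hidden constants depend only on $\Phi$. We may assume $|V|\ge2$. Dynamic programming over profiles finds some feasible solution, and its cost is at most $M=n\cdot\mathrm{diam}(V)$.

**Blocks.** By the theorem of Ginsburg and Spanier [13], every Presburger rule is a finite union
$$\Phi=\bigcup_{\mu=1}^m\Big\{b_\mu+\sum_{p\in P_\mu}n_p\,p:\ n_p\in\mathbb N\Big\}$$
with $b_\mu\in\mathbb N^c$ and finite sets $P_\mu\subseteq\mathbb N^c\setminus\{0\}$. We call $\mu$ a *mode*. Empty groups are irrelevant, so we assume $b_\mu\neq0$: a mode with $b_\mu=0$ is replaced by the modes $(p,P_\mu)$ for $p\in P_\mu$.

A group of mode $\mu$ thus consists of one *$\mu$-core*, with vector $b_\mu$, and any number of *$\mu$-packs*, with vectors in $P_\mu$. We add a type $c+1$ that no pebble has, and a *phantom*, whose vector is the unit vector of that type. Cores, packs and phantoms are the *kinds* of *blocks*.

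A *plan* $Y$ is a multiset of blocks placed at points of $V$. The functions $x,b_Y:V\to\mathbb Z^{c+1}$ record the pebbles and the blocks at each point. We write $x(Q)$ and $b(Y)$ for the total vectors of a set of pebbles and of a plan.

**Transport.** View a function $\sigma:V\to\mathbb Z^{c+1}$ as a collection of positive and negative units of each type. Let $\|\sigma\|_S$ be the least total distance needed to match every unit either to an opposite unit of its type or to the set $S$, which has unlimited capacity. For an integer function $\chi$, define $\mathrm{def}_S(\chi)$ in the same way, except that positive units may stay unmatched. Both are minimum cost flows, and both are subadditive.

We add a point $\omega$ at distance $M$ from all of $V$. A *sink set* is a set $S\subseteq V\cup\{\omega\}$ that contains $\omega$.

**The relaxed problem.** Fix a set of allowed kinds that includes the phantom, and a constant number $g\geq1$ of *classes*. Each kind *serves* some of the classes, and the phantom serves all of them. Besides the pebbles, the input has a set $J$ of *clients*. Client $j$ has a location in $V$, a class, and a radius $r_j\le M$. Put
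$$h_J(Y)=\sum_{j\in J}\min\{r_j,\ d(j,\text{blocks of $Y$ serving the class of $j$})\},$$
$$\mathrm{cost}_S(Y)=\|x-b_Y\|_S+h_J(Y).$$
In this problem packs need not be near cores. In Section 3 we create clients that stand in for that requirement.

A *list* $L$ is a multiset of pairs $(u,r)\in V\times[0,M]$. We put $F_L(S)=\sum_{(u,r)\in L}\min\{r,d(u,S)\}$. The next theorem says that the relaxed optimum, as a function of $S$, behaves like a $k$-median objective with truncated distances.

**Theorem 2.1** *A randomized polynomial time algorithm, which is not given $S$, computes a list $L$ with the following properties.*

*(a) For every fixed sink set $S$ and plan $Y$, $\ \mathbb E\,F_L(S)\lesssim\mathrm{cost}_S(Y)$.*

*(b) For every outcome of the random choices and every sink set $S$, we can compute in polynomial time a plan $Y$ with $\mathrm{cost}_S(Y)\lesssim F_L(S)$.*

### 2.1 Outline of the Algorithm

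**Step 1: Clustering of clients.** Random sampling replaces the clients by weighted requests on a laminar family of sets.

**Step 2: Pricing the blocks.** For constantly many price vectors, we replace all types by a single commodity. This gives the first part of $L$.

**Step 3: Getting a $1/N$-integral solution.** Given $S$, we combine the one-commodity solutions into items of bounded size. Each item either goes to $S$ or has $N=O(1)$ options that on average use exactly its own pebbles.

**Step 4: Growing moats.** A primal-dual process, independent of $S$, measures the cost of integrality. This gives the second part of $L$.

**Step 5: Rounding.** We prune the resulting forest and choose options along its trees.

### 2.2 Two Lemmas on One Commodity

**Lemma 2.2** *Suppose we are given items with locations and with integer charges in $[-q,q]$, where $q=O(1)$. Let $\chi$ be their total charge function, and let $S$ be any set with $\mathrm{def}_S(\chi)<\infty$. We can partition the items into sets of size $O(1)$, and declare some of these sets* rooted*, so that every other set has nonnegative charge and*
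$$\sum_Q\mathrm{diam}(Q)+\sum_{Q\text{ rooted}}d(Q,S)\lesssim\mathrm{def}_S(\chi).$$

**Proof.** Take an optimal flow. Each item that draws from $S$ gets a dummy supplier at its nearest point of $S$. After canceling cycles, the support is a forest of length at most $\mathrm{def}_S(\chi)$, and each edge carries at most $q$. Replace each positive charge by the amount actually used. Then every tree has sum $0$, and every subtree has its sum in $[-q,q]$.

Process each tree from the leaves, passing ungrouped items upward. The items held at a node have their sum in $[-q,q]$. They can be ordered with all partial sums in this range, by taking an item of sign opposite to the current sum whenever there is one. If there are more than $2q$ items, two of the first $2q+2$ partial sums coincide. We then split off a zero-sum set of size at most $2q+1$, and repeat.

At most $2q$ items cross each edge, and those left at the root have sum $0$. The sets that contain a dummy are declared rooted. □

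**Lemma 2.3** *Let $\chi$ have polynomially many units, with all negative units in $V$. We can compute a list $L$ such that $\mathrm{def}_S(\chi)\le F_L(S)\le48\,\mathrm{def}_S(\chi)$ for all sink sets $S$.*

**Proof.** Let $A$ be the set of negative units. Add $|A|$ positive units at $\omega$, which changes no $\mathrm{def}_S$. For $X\subseteq A$, let $\mathrm{mc}(X)$ be the least cost of matching $X$ to distinct positive units. Then
$$\mathrm{def}_S(\chi)=\min_X\Big(\mathrm{mc}(X)+\sum_{a\notin X}d(a,S)\Big).$$

The successive shortest path algorithm matches the units of $A$ one at a time. Each prefix minimizes $\mathrm{mc}$ among the sets of its size, and the increments $r_a\le M$ are nondecreasing. Hence, for every $R$,

(∗) $\sum_a\min\{r_a,R\}$ is the least cost of a partial matching in which each unmatched $a\in A$ pays $R$.

Let $L=\{(a,r_a)\}$. The function $\mathrm{mc}$ is supermodular [18], so $\mathrm{mc}(X)\le\sum_{a\in X}r_a$ for all $X$. This gives the first inequality.

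For the second, let $\pi'$ attain $\mathrm{def}_S(\chi)$, and let $c'(a)$ be what $a$ pays in it. For a power of two $T$, let $A_T=\{a:T\le d(a,S)<2T\}$ and $R=T/4$. Let $\pi$ be an optimal matching of $\{a\notin A_T:r_a\le R\}$. With penalty $R$, the units outside $A_T$ pay at most $\sum_{a\notin A_T}\min\{r_a,R\}$ under $\pi$.

We insert each $a_0\in A_T$ along its $\pi'$–$\pi$ alternating path, whose negative units we call $a_0,a_1,\dots$. These paths are disjoint. We stop at a positive unit that is free in $\pi$, or at the first $a_k$ where one of the following holds:

1. the traversed $\pi$-edges have total length at least $R$;
2. $\sum_{j\le k}c'(a_j)\ge R$.

Until then, the units visited are within $2R$ of $a_0$. They are therefore at distance at least $2R$ from $S$, and are matched to positive units by $\pi'$, so the path does continue. Now switch the path, leaving $a_k$ unmatched if we stopped there.

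At a free unit, or in case 1, the added cost is at most the length of the $\pi'$-edges traversed. Otherwise $a_k$ is also within $2R$ of $a_0$, and the added cost is at most $2\sum_{j\le k}c'(a_j)$. By (∗),
$$\sum_{a\in A_T}\min\{r_a,T/4\}\le2\sum_{a:\ T/2\le d(a,S)\le5T/2}c'(a).$$
Each $a$ occurs on the right for at most three values of $T$. Also $\min\{r_a,d(a,S)\}\le8\min\{r_a,T/4\}$ for $a\in A_T$. Summing over $T$ proves the lemma. □

### 2.3 Clustering of Clients

Scale so that all positive distances and radii exceed $11g$. Let $\Lambda=2^{g+1}(g+1)\ge6g$. Client $j$ issues a request at each *scale* $i\ge0$ with $\Lambda^i\le r_j$.

For each class and scale $i$, repeatedly pick a uniformly random unabsorbed request and keep it. It absorbs all unabsorbed requests of that class and scale within distance $5g\Lambda^i$, including itself. Its *weight* is $\Lambda^i$ times the number absorbed. This is the random pivot rule of [2]. By symmetry, $j$ absorbs $j'$ with the same probability as $j'$ absorbs $j$. So every request has expected weight $\Lambda^i$, counting the weight as $0$ when it is not kept. From now on, "request" means a kept request.

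We build nested partitions $\mathcal P_i$ of $V$ into *cells*. Let $\mathcal P_{-1}$ consist of singletons. To obtain $\mathcal P_i$, merge, for each request of scale $i$, all cells of $\mathcal P_{i-1}$ that meet the ball of radius $2\Lambda^i$ around it.

We claim that cells of $\mathcal P_i$ have diameter at most $6g\Lambda^i$. By induction, two requests whose balls meet a common old cell are within $5\Lambda^i$ of each other. A connected set of at most $g+1$ requests therefore has diameter at most $5g\Lambda^i$, so its classes are distinct. Thus a new cell involves at most one request of each class, and its diameter is at most $(5g+1)\Lambda^i$.

The cell of a request of scale $i$ is the cell of $\mathcal P_i$ that contains it. A plan *hits* the request if this cell contains a block serving its class. Let $H(Y)$ be the total weight of the requests that $Y$ misses.

**Lemma 2.4** *For every fixed plan $Y$, $\ \mathbb E\,H(Y)\le2h_J(Y)$. For every outcome and every plan $Y$, $\ h_J(Y)\lesssim H(Y)$.*

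**Proof.** Suppose client $j$ pays $z$ in $h_J(Y)$. Its request at scale $i$ can be missed only if $\Lambda^i\le z$. This gives the first bound.

If $z>0$, take the largest $i$ with $11g\Lambda^i<z$. The request that absorbed $j$ at scale $i$ has its whole cell within $11g\Lambda^i$ of $j$, so it is missed. Client $j$ contributes $\Lambda^i\ge z/(11g\Lambda)$ to its weight. □

Say that $q'$ is *below* $q$ if it has the same class, a smaller scale, and its cell lies in the cell of $q$. This orders the requests as a forest. The *value* of $q$ is its weight plus the largest value of a request below it, if there is one. Joining each request to a child of largest value splits the forest into chains, which we call *sites*.

Every request of scale $i\ge1$ has a request of scale $i-1$ below it, namely the one that absorbed its client at that scale. So every site starts at scale $0$, where the cell is a single point. This point is the location of the site. It also follows that, for a request $q$ on a site $s$,
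$$\mathrm{diam}(\text{cell of }q)\lesssim\text{total weight of the requests of $s$ below $q$}.\tag{1}$$
The requests of $s$ that $Y$ misses form an initial segment of $s$. Let $H_s(Y)$ be their weight, so that $H=\sum_sH_s$.

Suppose plans $Z_1,\dots,Z_k$ all hit a family $\mathcal R$ of requests. For each minimal request of $\mathcal R$, choose in every plan a block that hits it, called its *witness*, and tie these $k$ blocks together. The connected components of the disjoint union of the plans are the *parts*. A *hybrid* takes from each part the blocks of one plan. Every hybrid hits $\mathcal R$.

**Lemma 2.5** *Every part has at most $k^g$ blocks, and a part with a tie lies in the cell of one of its tied requests. If $\mathcal R$ consists of all requests hit by every $Z_i$, then the total diameter of the parts is $O(\sum_iH(Z_i))$, and every hybrid $Z$ has $H(Z)\le\sum_iH(Z_i)$.*

**Proof.** Take a tie of largest scale in a part. Cells are laminar, so the whole part lies in the cell of this tie. Minimal requests of one class have disjoint cells, so the part has no other tie of that class. Deleting the tie leaves at most $k$ components, each with fewer classes. Induction gives the size bound.

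For the last statement, a site has at most one minimal request of $\mathcal R$, and some $Z_i$ misses all requests of the site below it. Now apply (1). A hybrid misses only requests that some $Z_i$ misses. □

### 2.4 Pricing the Blocks

A vector $\ell\in\mathbb R^{c+1}$ gives the plan $Y$ the price $\ell\cdot b(Y)$. Consider the hyperplanes orthogonal to the nonzero vectors $b(Y)-b(Y')$ with $|Y|+|Y'|\le2^g$. A *chamber* is an open region of this arrangement in which every kind has a positive price. There are $O(1)$ chambers. Their closures cover all $\ell$ that give every kind a nonnegative price. For each chamber $\kappa$, fix an interior vector, and fix finitely many integer *generators* of its closure as a cone.

Let $\mathcal R_i$ be the set of requests of value at least $\Lambda^i$. Then $\mathcal R_0$ contains all requests, and $\mathcal R_I=\emptyset$ for some polynomially bounded $I$. Minimal requests of $\mathcal R_i$ have scale at most $i$.

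Fix $\kappa$. Let $Z^i$ be a plan that hits $\mathcal R_i$ and has least price under the interior vector. It is found by dynamic programming over the cells, with the set of classes served as the state.

Let $Z$ be any plan that hits $\mathcal R_i$, and form the parts of $Z$ and $Z^i$ for $\mathcal R_i$. Each part $p$ lies in a cell of $\mathcal P_i$, and
$$\ell\cdot b(Z^i\cap p)\le\ell\cdot b(Z\cap p)\quad\text{for every generator $\ell$ of $\kappa$}.\tag{2}$$
Indeed, this holds for the interior vector by optimality of $Z^i$, and the sign of the difference is constant on $\kappa$.

The parts of $Z^{i-1}$ and $Z^i$ for $\mathcal R_i$ are the *parts of level $i$*. Their blocks from $Z^{i-1}$ are *old*, and those from $Z^i$ are *new*. Fix a generator $\ell$. For each part $p$ of level $i$, attach a pendant point at distance $\Lambda^i$ from one of its blocks. Place there a *credit* equal to the price of the old blocks minus the price of the new ones. By (2), this is a nonnegative integer, and it is $O(1)$. Define
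$$\chi_{\kappa,\ell}=\ell\cdot(x-b_{Z^0})+\text{credits}.$$

**Lemma 2.6** *For every plan $Y$ and sink set $S$, $\ \mathrm{def}_S(\chi_{\kappa,\ell})\lesssim\|x-b_Y\|_S+H(Y)$.*

**Proof.** By subadditivity, it suffices to match the demands $\ell\cdot b_{Z^0}$ to the supplies $\ell\cdot b_Y$ and the credits, at cost $O(H(Y))$. For $i=0,1,\dots,I$, match as much as possible inside each cell $C\in\mathcal P_i$, using the credits of its parts of level at most $i$. The demand left in $C$ is then the positive part of $\ell\cdot b(Z^i\cap C)-\ell\cdot b(Y\cap C)$.

Let $m_i$ be the number of minimal requests of $\mathcal R_i$ that $Y$ misses. Add a phantom to $Y$ for each of them and apply (2). This shows that the total demand left after step $i$ is $O(m_i)$, and that none is left after step $I$.

Step $0$ is free, and step $i$ costs $O(\Lambda^im_{i-1})$. Finally, $m_i\le|\{s:H_s(Y)\ge\Lambda^i\}|$, so $\sum_i\Lambda^im_i\le2H(Y)$. □

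**Lemma 2.7** *Given $S$, we can compute a plan $Z_\kappa$ such that, with sums over the generators of $\kappa$,*
$$H(Z_\kappa)+\sum_\ell\mathrm{def}_S\big(\ell\cdot(x-b_{Z_\kappa})\big)\lesssim\sum_\ell\mathrm{def}_S(\chi_{\kappa,\ell}).$$

**Proof.** Select every part whose credit is used in the optimal flow for some $\chi_{\kappa,\ell}$. That flow pays at least $\Lambda^i$ for a part of level $i$.

Now go down the levels. For each selected part of level $i\ge2$, select the parts of level $i-1$ that contain one of its old blocks. Also select those that contain the $Z^{i-1}$-witness of a minimal request of $\mathcal R_i$ hit by one of its old blocks. These are at most $2^g(g+1)=\Lambda/2$ parts. So the sum $\Sigma$ of $\Lambda^{\text{level}}$ over all selected parts is at most $2\sum_\ell\mathrm{def}_S(\chi_{\kappa,\ell})$.

Start from $Z^0$. For $i=1,2,\dots$, replace the old blocks of each selected part of level $i$ by its new blocks. The old blocks are present by our selection. Call the result $Z_\kappa$.

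By induction, the plan hits $\mathcal R_i$ after step $i$. To see this, suppose that a block hitting a minimal request of $\mathcal R_i$ is removed. The $Z^{i-1}$-witness of that request was present, and it either stays or is replaced by the $Z^i$-witness.

The requests of one class that are lost with one block in step $i$ form a chain whose top has value below $\Lambda^i$. Their total weight is therefore below $\Lambda^i$. Hence $H(Z_\kappa)\lesssim\Sigma$.

Finally, the effect of a replacement on the charge function differs from its credit by a transport of cost $O(\Lambda^i)$. The unselected credits were not used. This bounds the remaining terms. □

### 2.5 Getting a $1/N$-Integral Solution

Fix $S$, and put $\Psi=\sum_{\kappa,\ell}\mathrm{def}_S(\chi_{\kappa,\ell})$. Call a request *safe* if every $Z_\kappa$ hits it. The unsafe requests of a site $s$ have weight at most $\eta_s=\sum_\kappa H_s(Z_\kappa)$, and $\sum_s\eta_s\lesssim\Psi$.

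Form the parts of all the plans $Z_\kappa$ for the safe requests. Our initial *items* are these parts and the individual pebbles.

We also *attach* each site $s$ to an item. Take a minimal safe request at or below the lowest safe request of $s$, and attach $s$ to the part that contains its witnesses. These witnesses are the *guards* of $s$. Each guard hits all safe requests of $s$, and by (1) it lies within $O(\eta_s)$ of $s$. A site with no safe request forms an otherwise empty item of its own.

For each pair $(\kappa,\ell)$ in turn, give each unrooted item $Q$ the charge
$$\ell\cdot\big(x(Q)-b(Z_\kappa\cap Q)\big).\tag{3}$$
Place this charge at one point of $Q$, apply Lemma 2.2, and merge each resulting set into one item. Rooted items are set aside.

Concentrating the charge of $Q$ changes $\mathrm{def}_S$ by $O(\mathrm{diam}(Q))$, and omitting a rooted item changes it by $O(\mathrm{diam}(Q)+d(Q,S))$. Here the diameter refers to pebbles and blocks only. There are $O(1)$ rounds, so each final item has $O(1)$ pebbles and blocks. Put $\mathrm{size}(Q)=\mathrm{diam}(Q)+\sum_{s\text{ attached to }Q}\eta_s$. Lemmas 2.5 and 2.7 give
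$$\sum_Q\mathrm{size}(Q)+\sum_{Q\text{ rooted}}d(Q,S)\lesssim\Psi.\tag{4}$$

Merging preserves nonnegativity, so (3) is nonnegative for every unrooted item $Q$ and all $(\kappa,\ell)$. It follows that
$$x(Q)\in\mathrm{conv}\{b(Z_\kappa\cap Q)\}_\kappa+\mathrm{cone}(\text{vectors of the kinds}).$$
Otherwise some $\ell$, nonnegative on all kinds, would make (3) negative for every $\kappa$. But $\ell$ is a nonnegative combination of the generators of some chamber, which is a contradiction.

The *shape* of $Q$ is the tuple consisting of $x(Q)$ and the vectors $b(Z_\kappa\cap Q)$. There are $O(1)$ shapes. Clearing denominators gives a constant $N$ and, for each unrooted item, plans $O_1(Q),\dots,O_N(Q)$ that we call its *options*. Each option consists of some $Z_\kappa\cap Q$ and $O(1)$ further blocks placed at $Q$. The vectors $o_k(Q)=x(Q)-b(O_k(Q))$ depend only on the shape, and
$$o_1(Q)+\dots+o_N(Q)=0.\tag{5}$$
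Every option contains a guard of every site attached to $Q$.

### 2.6 Growing Moats

The *elements* are the pebbles and the sites. A set $W$ of elements is *$t$-feasible* if some plan $Z$ with $b(Z)=x(W)$ hits all requests of value more than $t$ on the sites of $W$. Transport costs are ignored in this definition. The property is monotone in $t$ and is preserved by disjoint unions. It can be tested by dynamic programming over the cells, with the total vector and the set of classes served as the state.

We run the moat growing process of Goemans and Williamson [14] from time $0$ to time $M$, starting with singletons. A current set is *active* at time $t$ if it is not $t$-feasible. Let $\varphi(u)$ be the time that $u$ has spent in active sets so far. Suppose $u$ and $v$ lie in different sets, at least one of them active, and $\varphi(u)+\varphi(v)=d(u,v)$. We then buy the edge $uv$ and merge the two sets.

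Each active set has one *representative*. Initially it is the only element. An active union inherits the representative of an active constituent. The *lifetime* $t_u\le M$ is the time at which $u$ stops being a representative, or $0$ if it never is one. Every inactive set is $t_u$-feasible for one of its elements $u$.

**Lemma 2.8** *For every plan $Y$ and sink set $S$, $\ \sum_u\min\{t_u,d(u,S)\}\lesssim\|x-b_Y\|_S+H(Y)$.*

**Proof.** Say that a set *reaches* $S$ if $\varphi(v)\ge d(v,S)$ for one of its elements $v$. Let $\Delta$ be the integral, over time, of the number of active sets that do not reach $S$.

*We first bound $\Delta$.* The optimal transport for $Y$ links pebbles to blocks, and links some pebbles and blocks to points of $S$. Also link each site to a block that hits its lowest hit request, if there is one. By (1), this graph has length $O(\|x-b_Y\|_S+H(Y))$. At the cost of doubling the length, replace each component by a path through its elements and, if it meets $S$, through one point of $S$.

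An edge of these paths leaves active sets not reaching $S$ for a total time of at most its length. Now consider an active set that no edge leaves at time $t$. Its pebbles exactly fill the blocks of its components. It is not $t$-feasible, so it contains a site with $H_s(Y)>t$. Hence $\Delta\lesssim\|x-b_Y\|_S+H(Y)$.

*We now compare the lifetimes with $\Delta$.* For a current set $U$, let $y(U)$ be the total time for which $U$ and its earlier subsets have been active. The inequality
$$d(u,v)+\varphi(u)+\varphi(v)\le2y(U)\qquad(u,v\in U)\tag{6}$$
is preserved by growth and by merging.

Divide the elements of the sets that reach $S$ into *branches*. A set $U$ that comes to reach $S$ on its own starts a new branch. Otherwise $U$ comes to reach $S$ by merging along an edge $vv'$ with $v\in U$, and then it joins the branch of $v'$. Let $y(B)$ be the sum of the values $y(U)$ of the sets in branch $B$, taken when they joined. Then $\sum_By(B)\le\Delta$. We claim that at every time $t$,
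$$d(u,S)+\varphi(u)\le t+2y(B)\qquad(u\in B).$$
For a new branch this follows from (6), and growth preserves it. When $U$ joins along $vv'$, (6) gives $d(u,S)+\varphi(u)\le2y(U)+\varphi(v')+d(v',S)$ for $u\in U$. This proves the claim.

So if $u\in B$ is a representative at a time $t<d(u,S)/2$, then $t<2y(B)$. A branch lies inside one set, so it has at most one representative at any time. Therefore $\sum_u\min\{t_u,d(u,S)/2\}\le\Delta+2\sum_By(B)\le3\Delta$. □

### 2.7 Rounding

By (5), any $N$ items of one shape can be rounded together. The next lemma handles the remainders.

**Lemma 2.9** *Let $W$ be a set of unrooted items whose elements form a $t$-feasible set. We can mark $O(1)$ items of $W$, including any prescribed one, and find a plan $Z_W$ such that:*

1. *the number of unmarked items of each shape is a multiple of $N$;*
2. *$b(Z_W)$ is the profile of the marked pebbles, and each block of $Z_W$ is within $O(t+\mathrm{size}(Q))$ of some marked item $Q$;*
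3. *on the sites attached to marked items, the safe requests missed by $Z_W$ have total weight $O(t)$.*

**Proof.** Let $Z$ be a plan showing that $W$ is $t$-feasible, and let $A=\bigcup_{Q\in W}O_1(Q)$. For each site $s$ of $W$, let $q_s$ be its lowest safe request of value more than $t$, if there is one. By (1), the cell of $q_s$ has diameter $O(t+\eta_s)$.

Form the parts of $A$ and $Z$ for $\mathcal R=\{q_s\}$, using the guard of $s$ as the $A$-witness of $q_s$. With $\delta_p=b(A\cap p)-b(Z\cap p)$, we have
$$\sum_{Q\in W}o_1(Q)+\sum_p\delta_p=0.$$

Given a threshold $K$, call a shape *rare* if $W$ has at most $K$ items of that shape. Consider the subcollections of the terms above that sum to zero, contain all items of rare shapes, and omit a multiple of $N$ items of each shape. The whole collection is one of them.

In terms of multiplicities, these are the solutions of one of finitely many systems, given $K$. By Dickson's lemma [10], every subset of $\mathbb N^k$ has finitely many minimal elements. So there is such a subcollection with at most $f(K)$ terms, for a function $f$ that does not depend on the instance.

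Put $K_0=0$ and $K_{j+1}=K_j+f(K_j)+N(\Lambda f(K_j)+1)$. For some $j=O(1)$, no shape has its count in $(K_j,K_{j+1}]$. Take $K=K_j$, and find the subcollection by enumeration. We call its items and parts *chosen*.

The $A$-blocks of the chosen parts will be removed. We *force* the following items:

- the prescribed item;
- every item that contains a removed block;
- for each removed block and each class, one more item. Among the sites of that class guarded by the block, take the lowest $q_s$, if any, and a minimal request of $\mathcal R$ at or below it. Force the item that contains the $A$-witness of this request.

At most $\Lambda f(K)+1$ items are forced.

Mark the chosen items and give them option 1. A forced item that is not chosen has a shape with more than $K_{j+1}$ items. Mark it together with $N-1$ unforced and so far unmarked items of its shape. Give it option 1, and give the others options $2,\dots,N$.

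Let $Z_W$ be the union of these options, with $A\cap p$ replaced by $Z\cap p$ for each chosen part $p$. Move any untied block of $Z$ to the prescribed item. Statement 1 is clear. The equality in statement 2 follows from (5) and the zero sum. A tied block of $Z$ lies in the cell of some $q_s$ whose site is attached to a forced item. This gives the distance bound.

A site can lose safe requests only if its guard is removed. In that case $q_s$, if it exists, is still hit: the forced $A$-witness either stays or is replaced by the $Z$-witness. So for one removed block and one class, the lost requests form a chain whose top has value at most $t$. This proves statement 3. □

Form a graph whose nodes are the unrooted items and one *ground* node, which stands for $S$ and all rooted items. Include every bought edge, labeled with the time it was bought. For each element $u$ with $d(u,S)\le t_u$, add an edge from $u$ to $S$ whose length and time are both $d(u,S)$. Scan the edges in order of time to get a spanning forest $T$.

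A *$t$-cluster* is a component of the edges of time at most $t$. It is *idle* if it does not contain the ground node and all its lifetimes are at most $t$. The definitions give two facts.

(i) Every $t$-cluster that is neither idle nor the ground cluster contains an element $u$ with $t<\min\{t_u,d(u,S)\}$.

(ii) An idle cluster is a union of inactive sets. It is therefore $t_u$-feasible for its longest-lived element $u$, and $t_u<d(u,S)$.

To *certify* an idle cluster, apply Lemma 2.9 with $t=t_u$, prescribing the item of this element $u$.

We now prune $T$. Every tree other than the ground tree is an idle $M$-cluster, and we certify it. Then we go through the event times $t$ in decreasing order, viewing each current tree with its $t$-clusters contracted.

- In the ground tree, cut off idle leaves until there are none.
- In any other tree, cut off a nonempty set of idle leaves whenever they contain no marked item and together contain a multiple of $N$ items of each shape. By the pigeonhole principle on partial sums modulo $N$, only $O(1)$ idle leaves remain.

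Each leaf that is cut off is a whole idle cluster. It becomes a tree of its own, and we certify it. The certificate of the tree that it left remains valid.

**Lemma 2.10** *The pruned forest has length $O(\sum_u\min\{t_u,d(u,S)\})$.*

**Proof.** Fix $t$, and contract the remaining edges of time at most $t$. The cuts made for earlier times only shrink nodes by idle pieces or remove idle leaves. So each tree still has $O(1)$ idle leaves, and the ground tree has none.

The length of an edge is the total time that its ends spent in active sets before the time of the edge. So the length of the forest is at most the integral, over $t$, of the total degree of the non-idle nodes.

In a tree with $a\ge1$ non-idle nodes, their total degree is at most $2a$ plus the number of idle leaves. This is $O(a)$. If the ground tree has an edge, it has a non-idle node other than the ground. The lemma now follows from (i). □

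### 2.8 Putting it all Together

**Proof of Theorem 2.1.** Let $L$ consist of the pairs $(u,t_u)$ and the lists that Lemma 2.3 gives for all the functions $\chi_{\kappa,\ell}$. None of these depends on $S$. Part (a) follows from Lemmas 2.3, 2.4, 2.6 and 2.8.

For part (b), note that $\Psi+\sum_u\min\{t_u,d(u,S)\}\le F_L(S)$. Take a closed walk through the items of each pruned tree, with $S$ contracted to a point. By (4) and Lemma 2.10, these walks have total length $O(F_L(S))$. We build $Y$ as follows.

- Along each walk, split the unmarked, unrooted items of each shape into consecutive runs of $N$. Give the items of a run the options $1,\dots,N$. By (5), their surplus cancels within the run.
- In each certified tree, use $Z_W$ for the marked items. The transport cost is at most a constant times the sum of the length of the walk, the sizes of the marked items, and $t_u$. The elements $u$ are distinct for distinct trees, and $t_u<d(u,S)$.
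- In the ground tree, fewer than $N$ items of each shape are left over. Give them option 1 and send their surplus along the walk to $S$.
- For a rooted item $Q$, use any $Z_\kappa\cap Q$ and send the surplus directly to $S$.

Thus $\|x-b_Y\|_S\lesssim F_L(S)$. The plan misses only unsafe requests and those allowed by Lemma 2.9, so $H(Y)\lesssim F_L(S)$. Lemma 2.4 completes the proof. □

## 3 From the Relaxed Problem to a Constant Approximation

For a plan $Y$, let $\rho^Y_\mu(u)$ be the distance from $u$ to the nearest $\mu$-core, or $M$ if there is none. Put
$$\mathrm{real}(Y)=\|x-b_Y\|_\emptyset+\sum_\mu\ \sum_{\mu\text{-packs }q}\rho^Y_\mu(q).$$
If $\mathrm{real}(Y)<M$, then sending each pack to the nearest core of its mode gives a solution of cost $O(\mathrm{real}(Y))$. Conversely, let $Y^*$ be the plan that places the core and packs of each optimal group at its destination. Then $\mathrm{real}(Y^*)\le OPT$.

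For $D\subseteq[m]$, a *$D$-plan* uses only phantoms and blocks whose modes are in $D$. Let $S_D(Y)$ consist of $\omega$ and the locations of the phantoms of $Y$ and of its cores with modes outside $D$.

The client classes are the sets $D\subsetneq[m]$. Class $D$ is served by phantoms and by cores with modes outside $D$. So if a list $L$ is read as a set of clients of class $D$, then
$$h_L(Y)=F_L(S_D(Y)).\tag{7}$$

Let $L(D,J)$ be the list of Theorem 2.1 for $D$-plans and clients $J$. In $Y^*$, replace the cores with modes outside $D$ by phantoms, and delete their packs. All these changes occur at points of $S_D(Y^*)$. So Theorem 2.1(a) gives
$$\mathbb E\,F_{L(D,J)}(S_D(Y^*))\lesssim OPT+h_J(Y^*).\tag{8}$$
By (7) and (8), we can afford to add $L(D,J)$ as clients of class $D$. Any plan that serves these clients well has cores outside $D$ wherever the modes in $D$ do not suffice.

### 3.1 Connecting Packs to Cores

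We first connect each pack to a core of its mode by a graph whose edges are paid for only once.

**Lemma 3.1** *For every $D\subseteq[m]$ and $J$, we can compute a random list $L^+(D,J)$ that satisfies (8) and has the following property. Given any sink set $S$, we can compute a $D$-plan $X$ and a graph $\Gamma$ on $V\cup\{\omega\}$ with*
$$\mathrm{cost}_S(X)+\mathrm{len}(\Gamma)\lesssim F_{L^+(D,J)}(S),$$
*such that every component of $\Gamma$ that contains a $\mu$-pack also contains a $\mu$-core or a point of $S$.*

**Proof.** We use induction on $|D|$. For $\mu\in D$, read $L_\mu=L^+(D\setminus\mu,J)$ as clients of class $D\setminus\mu$. Let $J'=J\cup\bigcup_\mu L_\mu$ and $L^+(D,J)=L(D,J')$. The bound (8) follows from the induction hypothesis and (7).

Given $S$, let $X_0$ be the plan of Theorem 2.1(b) for the clients $J'$. Put $S_\mu=S\cup S_{D\setminus\mu}(X_0)$. Induction gives a plan $X_\mu$ and a graph $\Gamma_\mu$ for the sink set $S_\mu$. Their total cost is $O(F_{L_\mu}(S_\mu))$, and $F_{L_\mu}(S_\mu)\le h_{J'}(X_0)$.

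Let $\Gamma$ be the union of all the graphs $\Gamma_\mu$ and of all transport edges and client connections paid for by $X_0$ and the plans $X_\mu$. The cost of each of these plans splits over the components of $\Gamma$. So we may choose a plan separately in each component.

If a component meets $S$, or has cores of $X_0$ of all modes in $D$, use $X_0$ there. Otherwise it lacks a $\mu$-core of $X_0$ for some $\mu\in D$. It also has no phantom of $X_0$, since a phantom must be supplied from $S$. So the component avoids $S_\mu$, and we use $X_\mu$ there. By induction, its packs are connected to cores of their modes. □

### 3.2 Bringing the Cores Closer

Let $J_0=\emptyset$. For $w=1,\dots,m$, let $J_w$ consist of $J_{w-1}$ and, for every $D\subsetneq[m]$, the list $L(D,J_{w-1})$ read as clients of class $D$. By (7) and (8),
$$\mathbb E\,h_{J_m}(Y^*)\lesssim OPT.\tag{9}$$

We proceed in $m$ rounds. Informally, when $w$ rounds remain, a pack may travel for free about as far as its $w$-th nearest mode of core.

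Formally, a *state of width $w$* consists of a plan $X$ without phantoms, a graph $\Gamma$ on $V$, a 1-Lipschitz function $R:V\to[0,M]$, and a budget $\beta(q)\ge0$ for each pack $q$. A component $C$ of $\Gamma$ is *small* if $16\,\mathrm{len}(C)<R(u)$ for all $u\in C$, and *big* otherwise. Writing $\rho=\rho^X$, we require:

- **(I1)** $R(u)$ is at most the $w$-th smallest of $\rho_1(u),\dots,\rho_m(u)$, and $R\equiv0$ if $w=0$.
- **(I2)** Every $\mu$-pack $q$ has $\rho_\mu(q)\le\beta(q)+20R(q)$.
- **(I3)** Every small component with a $\mu$-pack contains a $\mu$-core.

The *cost* of the state is $B=\|x-b_X\|_\emptyset+h_{J_w}(X)+\mathrm{len}(\Gamma)+\sum_q\beta(q)$.

**Lemma 3.2** *From a state of width $w\ge1$ and cost $B$, we can compute a state of width $w-1$ and expected cost $O(B)$.*

**Proof.** We first build a plan $Y$ that uses only nearby modes. We then repair it with pieces of $X$.

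*Local plans.* For each $D\subsetneq[m]$, apply Theorem 2.1(b) with the clients $J_{w-1}$ and the sink set $S_D(X)$. By (7), this gives a $D$-plan $Y_D$ of cost $O(h_{J_w}(X))=O(B)$.

Draw $\theta$ uniformly from $[1/4,1/2]$, and let $D(u)=\{\nu:\rho_\nu(u)<\theta R(u)\}$. By (I1), $D(u)\ne[m]$. If $\nu$ lies in exactly one of $D(u)$ and $D(v)$, then $|\rho_\nu(u)-\theta R(u)|\le\frac32d(u,v)$. Hence
$$R(u)\cdot\Pr[D(u)\ne D(v)]\le12m\,d(u,v).\tag{10}$$

Let *region $D$* be the set of points $u$ with $D(u)=D$. Let $Y$ agree with $Y_D$ on region $D$. Consider a unit of $x-b_{Y_D}$ in region $D$. We call it a *defect* if the optimal transport for $Y_D$ sends it to the sink set or to another region. In the first case it pays at least $R/4$ there.

A client of $J_{w-1}$ in region $D$ may be connected by $Y_D$ to a block in another region. In that case we add to $Y$ a phantom at the client, and count the unit of this phantom as a defect.

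Let $\varepsilon$ be the sum of the defects. By (10), each of
$$\|x-b_Y-\varepsilon\|_\emptyset,\qquad h_{J_{w-1}}(Y),\qquad\sum_{\text{defects }e}R(e)$$
has expectation $O(B)$.

*Trades.* Run the clustering of Section 2.3 on $J_{w-1}$ with fresh randomness. Form the parts of $X$ and $Y$ for all requests hit by both. By Lemmas 2.4 and 2.5, the total diameter of the parts is $O(B)$ in expectation. So is the largest value of $h_{J_{w-1}}$ on a hybrid.

Give each part $p$ the vector $b(X\cap p)-b(Y\cap p)$, and give each defect the negative of its own vector. Together these represent the function
$$b_X-b_Y-\varepsilon=(x-b_Y-\varepsilon)-(x-b_X),$$
whose expected transport cost is $O(B)$. Apply Lemma 2.2 with $S=\emptyset$, once for each coordinate, merging after each application. The total charge is zero, so nonnegative charges are all zero. We obtain sets of $O(1)$ parts and defects, each with vector sum zero, and of expected total diameter $O(B)$. We call them *trades*. Let $\Gamma'$ be $\Gamma$ together with a star on the locations of each trade.

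*Pins.* For each mode $\nu$, scan the $\nu$-cores of $X$ in big components of $\Gamma'$ in increasing order of $R$. *Pin* a core $v$ unless a pinned $\nu$-core already lies within $2R(v)$ of it.

Two pins $v,v'$ of one mode are more than $R(v)+R(v')$ apart. If a component $C$ has two or more of them, a tour of $C$ shows that their values of $R$ sum to at most $\mathrm{len}(C)$. If it has one, then $R(v)\le17\,\mathrm{len}(C)$, because $C$ is big. So $\sum_{\text{pins }v}R(v)\lesssim\mathrm{len}(\Gamma')$.

*The new state.* Select every trade that contains a defect, contains a pin, or lies in a small component of $\Gamma'$. Let $X'$ take the $X$-blocks of the selected trades and the $Y$-blocks of the others. Then $x-b_{X'}$ equals $x-b_Y-\varepsilon$ minus the functions of the selected trades. So $\mathbb E\|x-b_{X'}\|_\emptyset\lesssim B$. In particular $b(X')$ is the profile of all the pebbles, and $X'$ has no phantoms. Since $X'$ is a hybrid, $\mathbb E\,h_{J_{w-1}}(X')\lesssim B$.

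Write $\rho'=\rho^{X'}$. Each core $v$ of $X$ either survives or has a pin of its mode within $2R(v)$. Since $R$ is 1-Lipschitz,
$$\rho'_\nu(u)\le3\rho_\nu(u)+2R(u).\tag{11}$$

Let $R'$ be the minimum of $R$ and the $(w-1)$-th smallest of the $\rho'_\nu$, with $R'\equiv0$ if $w=1$. Then (I1) holds. A component of $\Gamma'$ that is small for $R'$ is also small for $R$. On it we have $X'=X$, and it is a union of small components of $\Gamma$. So (I3) holds.

It remains to check (I2) for a $\mu$-pack $q$ of $X'$ at a point $u$. There are two cases.

Suppose first that $q$ comes from $X$ and lies in a big component of $\Gamma'$. Put $\beta'(q)=3\beta(q)+62R(u)$. By (11) and the old (I2), $\rho'_\mu(u)\le\beta'(q)$. The trade of $q$ contains a defect or a pin, and $R(u)$ exceeds the value of $R$ there by at most the diameter of the trade. So these budgets have expected total $O(B)$.

Otherwise, put $\beta'(q)=0$. Let $\mathcal N=\{\nu:\rho_\nu(u)<R(u)\}$. By (I1), $|\mathcal N|\le w-1$. We have $\mu\in\mathcal N$. Indeed, if $q$ comes from $Y$ then $\mu\in D(u)$, and if it comes from $X$ then (I3) gives $\rho_\mu(u)<R(u)/16$. In particular $w\ge2$.

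If $R'(u)\ge R(u)/4$, then (11) gives $\rho'_\mu(u)\le5R(u)\le20R'(u)$.

If $R'(u)<R(u)/4$, then $X'$ has cores of $w-1$ different modes within $R'(u)$ of $u$. All these modes belong to $\mathcal N$. This is clear for a core from $X$. A $\nu$-core from $Y$ at a point $v$ has $\rho_\nu(v)<R(v)/2\le5R(u)/8$, and so $\rho_\nu(u)<7R(u)/8$. These $w-1$ modes therefore make up all of $\mathcal N$, and $\mu$ is one of them. Hence $\rho'_\mu(u)\le R'(u)$. □

### 3.3 The Final Analysis

**Proof of Theorem 1.1.** Apply Lemma 3.1 with $D=[m]$, $J=J_m$ and $S=\{\omega\}$. By (8) and (9), we get $X$ and $\Gamma$ of expected total cost $O(OPT)$.

If this cost is below $M$, then neither the transport nor $\Gamma$ uses $\omega$. So $X$ has no phantoms, and every pack is connected to a core of its mode. With $R=\max_\nu\rho^X_\nu$ and $\beta\equiv0$, we have a state of width $m$.

Applying Lemma 3.2 $m$ times gives a state of width $0$ and expected cost $O(OPT)$. By (I2), the real cost of its plan is at most the cost of the state. If this is below $M$, we output the corresponding grouping.

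If either of the two costs is at least $M$, we output any feasible solution instead. It costs at most $M$, so the bound on the expectation still holds.

The algorithm calls Theorem 2.1 a constant number of times. Each call increases the number of clients and the bit length of the radii polynomially. So the running time is polynomial. □

**Proof of Corollary 1.2.** We follow the two-step scheme of [6]. An optimal clustering is a solution of TM($\Phi$), so Theorem 1.1 forms valid groups at expected cost $O(OPT)$. After these groups have met, the unconstrained $k$-median optimum is still $O(OPT)$ in expectation. Apply a constant factor algorithm for $k$-median [3], and assign each group as a whole to its nearest center. Every cluster is a union of valid groups, so it is valid. □

## 4 Hardness Result

**Proof of Theorem 1.3.** The types are $z,a_1,a_2,a_3,b_1,b_2,b_3$. The valid groups are $\{z\}$, $\{z,a_1,a_2,a_3\}$, and $\{a_i,b_i\}$ for $i=1,2,3$.

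We reduce from 3-dimensional matching [15]. Let $E_1,E_2,E_3$ be sets of equal size, and let $\mathcal T$ be a set of at least that many triples. Let $K=(7|\mathcal T|)^{\lceil1/\epsilon\rceil}$. Join each element to each triple that contains it by a path of $K$ unit edges, and cap all distances at $2K$.

Place a pebble $z$ on each triple. For $e\in E_i$, place an $a_i$ on $e$, and place one $a_i$ and one $b_i$ on every internal vertex of the paths leaving $e$. We call these pebbles the *star* of $e$. The instance is feasible, and $n\le7K|\mathcal T|$, so $n^{1-\epsilon}<K$.

Suppose there is a perfect matching. Along the three paths of each chosen triple, move every $a_i$ one step toward the triple. This is a valid solution with maximum movement $1$.

Conversely, suppose that every pebble moves less than $K$. Then the members of a group start less than $2K$ apart. The star of $e\in E_i$ is at distance $2K$ from the other stars of $E_i$, and from all triples that do not contain $e$. So its pebbles $b_i$ use up all but one of its pebbles $a_i$. The last one joins the pebble $z$ of a triple that contains $e$. Likewise, a pebble $z$ in a group of four gets its partners from the stars of its own three elements. The triples whose pebbles lie in groups of four therefore form a perfect matching.

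So it is NP-hard to distinguish an optimum of at most $1$ from an optimum of at least $K$. □

## 5 Concluding Remarks

The constant $\alpha_\Phi$ comes from Dickson's lemma and from repeated use of Theorem 2.1. It would be interesting to know how the best ratio depends on the size of the formula that defines $\Phi$.

We assumed that all pebbles pay the same cost per unit distance and are listed individually. Mobile facility location has a constant approximation with weighted facilities and large demands [1]. We do not know whether Theorem 1.1 extends to weighted pebbles or to multiplicities written in binary.

Finally, our methods say nothing about exact thresholds. Now that $k$-median has a $(1+2/e+\epsilon)$-approximation [17], it is natural to ask whether mobile facility location has one too.
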